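# Hierarchical Clustering at the Optimal Rate in Every Hierarchical Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hierarchical clustering organizes data into a tree of nested clusters, and Dasgupta's cost function is the standard measure of such a tree. Cohen-Addad, Kanade and Mallmann-Trenn [1] obtained a $(1+\varepsilon)$-approximation to this cost in the hierarchical stochastic block model (HSBM). They require a constant number of large, well-separated bottom-level clusters and edge probabilities $\omega(\sqrt{\log n/n})$. We give a deterministic polynomial-time algorithm that, for *every* HSBM, finds with high probability a tree of cost $\mathrm{OPT}+O(n\sqrt{\mathrm{OPT}}+n^2)$. This is a $(1+o(1))$-approximation as soon as the edge probabilities are $\omega(1/n)$, whatever the number, sizes and separation of the clusters. The same bound holds for the expected cost of the tree, and for that quantity we prove a matching information-theoretic lower bound. The algorithm needs no parameters, certifies its own error, and loses only $O(nm)$ more when an adversary changes $m$ edges.

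## 1 Introduction

A hierarchical clustering is a rooted tree whose leaves are the data elements and whose subtrees are the clusters. Dasgupta [2] turned the search for a good tree into an optimization problem: each pair of elements pays its similarity times the size of the smallest cluster containing it. The optimum can be approximated within $O(\sqrt{\log n})$ [3, 4], while a constant factor is ruled out under the Small-Set Expansion hypothesis [3, 5]. This motivates asking how well one can do when the input is a noisy observation of a true hierarchy.

**Random Graph Model for Hierarchical Clustering.** In the HSBM [1, 4], the vertices lie in a hidden ultrametric space. Edges appear independently, with a probability that is non-increasing in the distance. The main theorem of [1, Thm. 2.3] gives a $(1+\varepsilon)$-approximation under four assumptions:

1. The number $k$ of bottom-level clusters is constant.
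2. Each of them has at least $\sqrt n\log^{1/4}n$ vertices.
3. Their expected adjacency vectors satisfy McSherry's separation condition [6].
4. The least edge probability is $p_{\min}=\omega(\sqrt{\log n/n})$.

The algorithm of [1] starts by recovering the bottom-level clusters exactly. For a general HSBM this is impossible, so a different approach is needed.

**Algorithmic Results.** We remove the first three assumptions and weaken the fourth to $p_{\min}=\omega(1/n)$. Let $\overline{\mathrm{OPT}}$ be the expected cost of the ground-truth tree and let $d=\overline{\mathrm{OPT}}/n^2$, which is at least $np_{\min}/4$. Once $d$ exceeds an absolute constant, our algorithm has approximation ratio $1+O(1/\sqrt d)$, both on the observed graph and on the expected graph (cf. Theorem 2.4 and Corollary 2.5). On the expected graph this rate is optimal, even for two clusters and unlimited running time (cf. Theorem 2.10).

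The main difficulty is that small dense clusters can carry most of the noise. Take clusters of size $n^{0.55}$ with internal probability $1/2$, joined with probability $n^{-0.9}$. The optimum is of order $n^{2.1}$, whereas bounding the error through the cut norm of the noise gives only $n^{2.275}$. We therefore estimate only the part of the model that comes from clusters containing most of the vertices, and subtract it. We then partition what remains, losing only a constant factor *on the residual*, and recurse.

**Related Work.** The closest work is [1]. Imola *et al.* [7] gave a differentially private $(1+o(1))$-approximation in the HSBM, again for large separated clusters, with probabilities at least $\log n/\sqrt n$. For arbitrary $k$, an $O(1)$-approximation to the expected optimum is known when $p_{\min}=\Omega(\log n/n^{2/3})$ [1, 4], and Cohen-Addad, d'Orsi and Mousavifar [8] achieve it in almost linear time. Those constant-factor results allow an adversary to delete any number of edges. Our adversary may also insert edges but has a budget, so the two adversarial models are incomparable. Constant factors are also known for well-clustered graphs [9, 10], and approximation schemes are known for the maximization variants of the objective on dense instances [11].

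Several of our tools come from elsewhere. Guédon and Vershynin [12] used Grothendieck's inequality to analyze sparse block models, and Makarychev *et al.* [13] extended that approach to adversarial errors. Replacing a noisy matrix by a nonnegative one that is close in cut norm is an idea from private data release [14]. Our last phase uses the labeling algorithm of Kleinberg and Tardos [15], in the spirit of flow-based cut improvement [16]. Following a tree along its path of large clusters is also done in [1, 9].

**Preliminaries.** A *graph* on a set $U$ is a symmetric real matrix $M$ with zero diagonal; entries may be negative. We use the following notation.

- $M[S]$ is the subgraph induced on $S$, and $M(S,S')=\sum_{u\in S,v\in S'}M_{uv}$.
- $\|M\|_1=\sum_{u,v}|M_{uv}|$.
- $\partial_M(\Pi)$ is the total weight of the unordered pairs separated by a partition $\Pi$.
- $\mathcal E_M(x)=\sum_{u<v}M_{uv}\|x_u-x_v\|^2$ for vectors $(x_u)_{u\in U}$.
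- $J_S$ is the unit-weight clique on $S$.
- For $h\in\mathbb R^U$, $C^h$ is the graph with $C^h_{uv}=\min(h_u,h_v)$ for $u\ne v$.

If $S$ contains each part of $\Pi$ independently with probability $1/2$, then
$$\partial_M(\Pi)=2\,\mathbb E\,[M(S,U\setminus S)].\tag{1}$$

We measure errors in the semidefinite relaxation of the cut norm,
$$\|E\|_*=\max\Big\{\sum_{u,v}E_{uv}\langle x_u,y_v\rangle:\ \|x_u\|,\|y_v\|\le1\Big\}.$$
Clearly $|E(S,S')|\le\|E\|_*\le\|E\|_1$. Grothendieck's inequality, whose constant is less than 2, gives (see [17])
$$\|E\|_*\le 8\max_{S,S'\subseteq U}|E(S,S')|.\tag{2}$$
For unit vectors $x$ we have $\mathcal E_E(x)=\sum_{u,v}E_{uv}(1-\langle x_u,x_v\rangle)$. Assigning orthonormal vectors to the parts of $\Pi$ gives $\mathcal E_E(x)=2\partial_E(\Pi)$. Hence, for all unit vectors and all partitions,
$$|\mathcal E_E(x)|\le2\|E\|_*,\qquad|\partial_E(\Pi)|\le\|E\|_*.\tag{3}$$

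A *tree* on $U$ is a rooted binary tree with leaf set $U$. We write $V(N)$ for the set of leaves below a node $N$, and $T|_S$ for the restriction of $T$ to the leaves in $S$.

**Definition 1.1** (Generating Tree [4])**.** *A tree $T$ is generating for $M$ if $M_{uv}=W(\mathrm{LCA}_T(u,v))$ for all $u\neq v$, where $W$ is a nonnegative function on the internal nodes that is non-decreasing from the root to the leaves.*

**Objective Function.** Dasgupta's cost is $\mathrm{cost}_T(M)=\sum_{u<v}M_{uv}|V(\mathrm{LCA}_T(u,v))|$, and $\mathrm{OPT}(M)$ is its minimum over $T$. We use two known reformulations.

First, let $\Pi_t$ be the partition that puts $u\ne v$ together when $|V(\mathrm{LCA}_T(u,v))|\le t$. Then, as in [3, 5],
$$\mathrm{cost}_T(M)=\sum_{t=0}^{|U|-1}\partial_M(\Pi_t),\qquad\text{so}\qquad|\mathrm{cost}_T(M)|\le|U|\cdot\|M\|_*.\tag{4}$$

Second, in each triple $X\subseteq U$ the tree merges one pair $e_T(X)$ first. Counting the leaves below each lowest common ancestor gives, as in [18],
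$$\mathrm{cost}_T(M)=2\sum_{u<v}M_{uv}+\sum_{|X|=3}\Big(\sum_{\{u,v\}\subset X}M_{uv}-M_{e_T(X)}\Big).\tag{5}$$
A generating tree merges a heaviest pair of every triple first, so it is optimal. Also by (5), every tree on $s$ leaves has cost $(s^3-s)/3$ on the unit-weight clique.

Finally, restricting a tree can only shrink its clusters. So for $M\ge0$ and disjoint sets $S_i$,
$$\sum_i\mathrm{cost}_{T|_{S_i}}(M[S_i])\le\mathrm{cost}_T(M).\tag{6}$$

## 2 An Unrestricted Hierarchical Stochastic Block Model

Our model has no distinguished bottom level and allows weighted observations.

**Definition 2.1** (Hierarchical Stochastic Block Model)**.** *Let $\bar G$ be a graph on a set $V$ of $n\ge2$ vertices, with entries in $[0,1]$, that has a generating tree $T^*$. A graph $G$ is generated from this HSBM if its entries $G_{uv}$, $u<v$, are independent, lie in $[0,1]$, and satisfy $\mathbb E[G_{uv}]=\bar G_{uv}$. An $m$-corruption of $G$ is any graph $H$ with entries in $[0,1]$ and $\sum_{u<v}|H_{uv}-G_{uv}|\le m$.*

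We call $\bar G$ the *expected graph* and $T^*$ the *ground-truth tree*. We put $\overline{\mathrm{OPT}}=\mathrm{OPT}(\bar G)=\mathrm{cost}_{T^*}(\bar G)$ and $p_{\min}=\min_{u\ne v}\bar G_{uv}$. Bernoulli entries give the model of [1, Defn. 2.1], for every $k\le n$. The algorithm sees only $H$.

**Algorithm CERTIFIED-SPLIT.** The algorithm works top-down. At each step it looks for an ordered partition together with evidence that little is lost by using it.

**Definition 2.2** (Split)**.** *Let $M$ be a graph on $U$, with $s=|U|\ge2$. A split consists of:*

- *a partition $(S_1,\dots,S_r)$ of $U$ into nonempty sets of size at most $0.95s$;*
- *a vector $h\in[0,1]^U$ that is constant on each $S_i$ and non-decreasing in $i$;*
- *a graph $B\ge0$ that vanishes between different parts.*

*The error of the split is $\|M-C^h-B\|_*$.*

On a set $U$, the algorithm builds candidate splits of $H[U]$ in three phases (see Alg. 1 in Appendix B):

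1) Estimate the contribution of the very large clusters by a fractional vertex cover program.

2) Subtract this estimate and replace the remainder by the nearest nonnegative graph.

3) Embed that graph by a semidefinite program and round the embedding by uniform labeling.

It keeps the candidate of least error, and we denote this error by $\mathrm{err}_U$. The tree separates $S_1$ from the rest, then $S_2$, and so on, and the algorithm recurses inside each $S_i$. Together with the tree it outputs
$$\Gamma=2\sum_U|U|\cdot\mathrm{err}_U,$$
where the sum ranges over all sets that were split. The third phase relies on the following result.

**Theorem 2.3** ([15], uniform labeling)**.** *Given a graph $B\ge0$ on $U$, a finite set of labels, and assignment costs $c(u,l)\ge0$, a deterministic polynomial-time algorithm finds a labeling $\phi$ that minimizes*
$$\sum_uc(u,\phi(u))+\sum_{u<v}B_{uv}\mathbf 1[\phi(u)\ne\phi(v)]$$
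*up to a factor of 2.*

Our main result is the following.

**Theorem 2.4.** *Algorithm 1 is deterministic and runs in polynomial time. On every graph $H$ with entries in $[0,1]$, it outputs a tree $T$ and a number $\Gamma$ such that*
$$\mathrm{cost}_T(H)\le\mathrm{OPT}(H)+\Gamma.$$
*Let $G$ be generated from any HSBM. With probability at least $1-n^{-3}$, for every $m\ge0$ and every $m$-corruption $H$ of $G$, each of the three quantities*
$$\Gamma,\qquad\mathrm{cost}_T(\bar G)-\overline{\mathrm{OPT}},\qquad|\mathrm{OPT}(H)-\overline{\mathrm{OPT}}|$$
*is $O(\Delta)$, where $\Delta=n\sqrt{\overline{\mathrm{OPT}}}+n^2+nm$. The hidden constants are absolute.*

Dividing by $\overline{\mathrm{OPT}}\ge p_{\min}(n^3-n)/3$ gives the multiplicative form.

**Corollary 2.5.** *Let $d=\overline{\mathrm{OPT}}/n^2\ge np_{\min}/4$ and $\varepsilon=d^{-1/2}+m/(nd)$. If $\varepsilon$ is below a suitable absolute constant, then with probability at least $1-n^{-3}$,*
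$$\mathrm{cost}_T(H)\le(1+O(\varepsilon))\,\mathrm{OPT}(H)\qquad\text{and}\qquad\mathrm{cost}_T(\bar G)\le(1+O(\varepsilon))\,\overline{\mathrm{OPT}}.$$
*In particular, both ratios are $1+o(1)$ when $m=0$ and $p_{\min}=\omega(1/n)$.*

Only $d$ needs to be large, so the corollary also covers models with $p_{\min}=0$.

The proof rests on three lemmas, all proved in Appendix B. The first holds for every input.

**Lemma 2.6.** *The output of Algorithm 1 satisfies $\mathrm{cost}_T(H)\le\mathrm{OPT}(H)+\Gamma$.*

Next we isolate a deterministic condition under which a split of small error is found. Let $\mathbb G_s=\{0,\frac1s,\frac2s,\dots,1\}$. A graph $M$ on a set $U$ of size $s$ is *$\eta$-structured* if it can be written as $M=C^a+F+E$ so that the following conditions hold.

- **(S1)** $U$ is partitioned into *blocks* of size at most $2s/3$. A set $K$, the *core*, is a union of blocks and has $|K|>2s/3$.
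- **(S2)** The vector $a\in\mathbb G_s^U$ is constant on each block and equals its maximum, $\tau$, on all of $K$.
- **(S3)** $\|E\|_*\le\eta$.
- **(S4)** $F\ge0$, and $F$ vanishes between different blocks.
- **(S5)** There is a graph $R=\sum_{N\in\mathcal L}\delta_NJ_N$, where $\delta_N\ge0$ and $\mathcal L$ is a laminar family of sets each contained in a block, such that for all disjoint $S,S'\subseteq U$,
$$F(S,S')\le2R(S,S')+\eta\qquad\text{and}\qquad R(S,S')\le2F(S,S')+\eta.$$

The graph $F$ collects the edges due to the smaller clusters. It needs to resemble $R$ only up to a constant factor, which is why noise inside small dense clusters does not inflate $\eta$.

**Lemma 2.7.** *If $H[U]$ is $\eta$-structured for some $\eta\ge|U|$, then $\mathrm{err}_U\le10^8\eta$.*

The last lemma contains all the probability. Put $\ell(s)=\ln(4en/s)$ and $m_U=\frac12\|(H-G)[U]\|_1$.

**Lemma 2.8.** *With probability at least $1-n^{-3}$, the following statements hold for every $m$ and every $m$-corruption $H$ of $G$.*

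*(i) For every $U\subseteq V$ of size $s\ge2$, the graph $H[U]$ is $\eta_U$-structured for some $\eta_U$ with*
$$s\le\eta_U=O\Big(\sqrt{\ell(s)\,\mathrm{OPT}(\bar G[U])}+s\,\ell(s)+m_U\Big).$$

*(ii) For every tree $T'$ on $V$,*
$$|\mathrm{cost}_{T'}(H)-\mathrm{cost}_{T'}(\bar G)|=O\Big(n\sqrt{\mathrm{cost}_{T'}(\bar G)}+n^2+nm\Big).$$

*Proof of Theorem 2.4.* The running time is bounded in Appendix B, and the first inequality is Lemma 2.6. Assume the event of Lemma 2.8. It covers all subsets of $V$, including those the algorithm chooses adaptively.

Let $\rho=0.95$ and let $\mathcal U_j$ be the family of sets split at recursion depth $j\geq 0$. These sets are disjoint and have size at most $\rho^jn$. Since $s\ell(s)$ is increasing on $(0,n]$,
$$\sum_{U\in\mathcal U_j}|U|^2\ell(|U|)\le n\cdot\rho^jn\,\ell(\rho^jn)\le(j+3)\rho^jn^2.$$
By (6) we have $\sum_{U\in\mathcal U_j}\mathrm{OPT}(\bar G[U])\le\overline{\mathrm{OPT}}$, and clearly $\sum_{U\in\mathcal U_j}m_U\le m$. Lemmas 2.7 and 2.8(i), with the Cauchy–Schwarz inequality, give
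$$\sum_{U\in\mathcal U_j}|U|\,\mathrm{err}_U=O\Big(\sqrt{(j+3)\rho^j}\;n\sqrt{\overline{\mathrm{OPT}}}+(j+3)\rho^jn^2+\rho^jnm\Big).$$
Summing over $j$ yields $\Gamma=O(\Delta)$.

For a tree $T'$, let $x(T')=\mathrm{cost}_{T'}(\bar G)-\overline{\mathrm{OPT}}\ge0$. For any constant $c>0$ and any $x\ge0$,
$$cn\sqrt{\overline{\mathrm{OPT}}+x}\le cn\sqrt{\overline{\mathrm{OPT}}}+x/2+c^2n^2/2.$$
Thus Lemma 2.8(ii) implies, for every $T'$,
$$\mathrm{cost}_{T'}(H)\ge\overline{\mathrm{OPT}}+x(T')/2-O(\Delta).\tag{7}$$
Applied to $T^*$, the same lemma gives $\mathrm{OPT}(H)\le\overline{\mathrm{OPT}}+O(\Delta)$. Together with (7), this shows $|\mathrm{OPT}(H)-\overline{\mathrm{OPT}}|=O(\Delta)$. Finally, the output tree has $\mathrm{cost}_T(H)\le\mathrm{OPT}(H)+\Gamma\le\overline{\mathrm{OPT}}+O(\Delta)$, so (7) gives $x(T)=O(\Delta)$. □

### 2.1 A Matching Lower Bound

For $m=0$, the bound on the expected cost in Theorem 2.4 is tight at every density from $1/n$ to $1/2$. The proof is in Appendix A and uses the following standard estimate.

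**Fact 2.9** (Pinsker's inequality with the $\chi^2$ bound on relative entropy)**.** *The total variation distance between two products of Bernoulli distributions, with parameters $(\alpha_i)$ and $(\beta_i)$, is at most $\big(\frac12\sum_i\frac{(\alpha_i-\beta_i)^2}{\beta_i(1-\beta_i)}\big)^{1/2}$.*

**Theorem 2.10.** *Let $n\ge3$ and $1/n\le p\le1/2$. For every algorithm, possibly randomized and of unlimited running time, there is an HSBM with Bernoulli entries, at most two bottom-level clusters and all probabilities in $[p,1.1p]$ for which the following holds. With probability at least $1/7$, the tree $T$ returned on input $G$ satisfies*
$$\mathrm{cost}_T(\bar G)-\overline{\mathrm{OPT}}=\Omega\Big(n\sqrt{\overline{\mathrm{OPT}}}+n^2\Big).$$
*Equivalently, $\mathrm{cost}_T(\bar G)\ge(1+\Omega(1/\sqrt{np}))\,\overline{\mathrm{OPT}}$.*

**Conclusion.** A near-optimal hierarchy can be found in an HSBM even when its clusters cannot be recovered. For the expected cost, polynomial time suffices to reach the minimax rate, and the condition $np_{\min}\to\infty$ for a ratio of $1+o(1)$ cannot be replaced by $np_{\min}=\Omega(1)$. Theorem 2.10 does not rule out a smaller error on the observed graph. Our constants are large and the algorithm is much slower than that of [1], so a practical algorithm with the same guarantee remains to be found.

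## A The Lower Bound

*Proof of Theorem 2.10.* We use Assouad's method. Let $\gamma=\frac1{10}\sqrt{p/n}\le p/10$. For $\sigma\in\{0,1\}^V$, define $\bar G^\sigma_{uv}=p+\gamma\,\mathbf 1[\sigma_u=\sigma_v]$ for $u\neq v$.

Every triple contains two vertices with the same label, so its heaviest pair has weight $p+\gamma$. By (5),
$$\mathrm{cost}_T(\bar G^\sigma)-\mathrm{OPT}(\bar G^\sigma)=\gamma\binom n3Z,$$
where $Z\in[0,1]$ is the fraction of triples $X$ for which the endpoints of $e_T(X)$ have different labels.

Draw $\sigma$ uniformly. Fix a triple $X$ and the labels outside $X$, and let $Q$ be the law of the graph when all three labels in $X$ are $0$. Any other labeling of $X$ changes at most $3n$ edge probabilities, each by $\gamma$. Every probability $\beta$ in the model satisfies $\beta(1-\beta)\ge p/4$. By Fact 2.9, the resulting law is within total variation distance $\sqrt{6n\gamma^2/p}=\sqrt{0.06}<1/4$ of $Q$.

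If the input were drawn from $Q$ regardless of the labels in $X$, the endpoints of $e_T(X)$ would have different labels with probability exactly $1/2$. Under the true law this probability is therefore at least $1/4$. Hence $\mathbb E[Z]\ge1/4$, and since $Z\le1$ we get $\mathbb P[Z\ge1/8]\ge1/7$. The last bound then holds for some fixed $\sigma$.

It remains to note that $\gamma\binom n3=\Omega(n^{5/2}\sqrt p)$, that $\overline{\mathrm{OPT}}=\Theta(pn^3)$, and that $p\ge1/n$. □

## B CERTIFIED-SPLIT (Continuation of Section 2)

**Algorithm 1** CERTIFIED-SPLIT

**Input:** A graph $H$ and a set $U$, initially $V$. Write $s=|U|$ and $M=H[U]$.

1. If $s=1$, return a leaf.
2. Start a list of candidates with the trivial split: singletons, $h=0$ and $B=0$.
3. For each $\tau\in\mathbb G_s$ and each $\eta\in\{s,2s,\dots,s^2\}$, do the following.
   - **(a)** Minimize $\sum_ub_u$ over vectors $b\ge0$ and graphs $D$, subject to $\|D\|_*\le\eta$ and $M_{uv}-D_{uv}+b_u+b_v\ge\tau$ for all $u\ne v$. Set $\hat a_u=\tau-b_u$.
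   - **(b)** Find a graph $\hat B\ge0$ minimizing $\|M-C^{\hat a}-\hat B\|_*$.
   - **(c)** Find unit vectors $(x_u)_{u\in U}$ minimizing $\mathcal E_{\hat B}(x)$ subject to $\sum_{u,v}\|x_u-x_v\|^2\ge2s^2/3$, the sum being over ordered pairs.
   - **(d)** Apply Theorem 2.3 to $\hat B$, with labels $(t,z)\in\mathbb G_s\times U$ and assignment costs
   $$c(u,(t,z))=s\,|\hat a_u-t|+\frac{10^9\eta}{s}\,\|x_u-x_z\|^2.$$
   Let $(h_u,z_u)$ be the label given to $u$.
   - **(e)** Order the nonempty label classes by non-decreasing $h$. Let $B$ agree with $\hat B$ inside the classes and vanish between them. If every class has size at most $0.95s$, add this split to the list.
4. Choose a candidate of least error, with parts $S_1,\dots,S_r$, and recursively compute a tree $T_i$ on each $S_i$.
5. Return the tree in which, for each $i<r$, the cluster $S_i\cup\dots\cup S_r$ has children $S_i$ and $S_{i+1}\cup\dots\cup S_r$, and the subtree on each $S_i$ is $T_i$.

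By semidefinite duality,
$$\|E\|_*=\min\Big\{\tfrac12\sum_u(\alpha_u+\beta_u):\ \begin{pmatrix}\mathrm{diag}(\alpha)&-E\\-E&\mathrm{diag}(\beta)\end{pmatrix}\succeq0\Big\}.$$
So Steps 3(a)–(c) and the evaluation of errors are semidefinite programs of polynomial size, and they are always feasible. Fewer than $n$ sets are split, each with $O(n^2)$ pairs $(\tau,\eta)$, so the running time is polynomial.

As is customary, we describe the programs as solved exactly. Since $\eta\ge s$, exponentially small numerical errors affect only the constants. Each $\mathrm{err}_U$ is rounded up when $\Gamma$ is computed.

*Proof of Lemma 2.6.* Consider a set $U$ and its chosen split. Write $M=H[U]=C^h+B+E$, so that $\|E\|_*=\mathrm{err}_U$. Let $T^\circ$ be an optimal tree for $M$. Let $T'$ be built as in Step 5, with $T^\circ|_{S_i}$ in place of $T_i$.

The tree $T'$ is generating for $C^h$: give the value of $h$ on $S_i$ to the node $S_i\cup\dots\cup S_r$ and to all internal nodes within $S_i$. Hence $\mathrm{cost}_{T'}(C^h)\le\mathrm{cost}_{T^\circ}(C^h)$. Since $B\geq 0$ vanishes between parts, (6) gives $\mathrm{cost}_{T'}(B)\le\mathrm{cost}_{T^\circ}(B)$. Applying (4) to $E$ for both trees, we obtain
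$$\mathrm{cost}_{T'}(M)\le\mathrm{OPT}(M)+2|U|\,\mathrm{err}_U.$$

The tree $T_U$ returned on $U$ differs from $T'$ only inside the parts, where $T'$ pays at least $\mathrm{OPT}(H[S_i])$. Therefore
$$\mathrm{cost}_{T_U}(M)-\mathrm{OPT}(M)\le2|U|\,\mathrm{err}_U+\sum_i\big(\mathrm{cost}_{T_i}(H[S_i])-\mathrm{OPT}(H[S_i])\big).$$
The lemma follows by induction on $|U|$. □

### B.1 Finding a Split of Small Error

In this subsection $M=C^a+F+E$ is $\eta$-structured with $\eta\in\{s,2s,\dots,s^2\}$. We follow the iteration of Step 3 that uses this $\eta$ and the value $\tau$ from (S2).

**Claim B.1.** $\|\hat a-a\|_1\le12\eta/s$.

*Proof.* Let $b^*_u=\tau-a_u\ge0$. The pair $(b^*,E)$ is feasible in Step 3(a), because
$$M_{uv}-E_{uv}\ge\min(a_u,a_v)\ge\tau-b^*_u-b^*_v.$$
So the optimal pair $(b,D)$ has $\sum_ub_u\le\sum_ub^*_u$. Put $S=\{u:b_u<b^*_u\}$ and $g=\sum_{u\in S}(b^*_u-b_u)$. Then $\sum_{u\notin S}(b_u-b^*_u)\le g$, and hence $\|b-b^*\|_1\le2g$.

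Since $b^*=0$ on $K$, the set $S$ is disjoint from $K$, and $\sum_{v\in K}b_v\le g$. Let $u\in S$ and $v\in K$. These vertices lie in different blocks, so $M_{uv}=\tau-b^*_u+E_{uv}$. Their constraint in Step 3(a) becomes
$$b^*_u-b_u\le b_v+E_{uv}-D_{uv}.$$
Summing over $S\times K$ gives $|K|\,g\le|S|\,g+2\eta$. As $|K|-|S|>s/3$, we conclude that $g\le6\eta/s$. □

For any vectors $h,h'$ we have $\|C^h-C^{h'}\|_1\le2s\|h-h'\|_1$. Thus $\|M-C^{\hat a}-F\|_*\le\eta+24\eta$. Since $F$ is feasible in Step 3(b),
$$\|M-C^{\hat a}-\hat B\|_*\le25\eta\qquad\text{and}\qquad\|\hat B-F\|_*\le50\eta.\tag{8}$$

**Claim B.2.** *The vectors found in Step 3(c) satisfy $\mathcal E_R(x)\le1020\eta$.*

*Proof.* Assign orthonormal vectors to the blocks. This is feasible in Step 3(c), because every vertex is then at squared distance 2 from at least $s/3$ others. This assignment has $\mathcal E_F=0$ by (S4), and so $\mathcal E_{\hat B}\le100\eta$ by (3) and (8). The optimal vectors therefore satisfy $\mathcal E_{\hat B}(x)\le100\eta$. Using (3) and (8) again, $\mathcal E_F(x)\le200\eta$.

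We now pass from $F$ to $R$, first for scalars. For $f\in[-1,1]^U$ and any graph $A$,
$$\mathcal E_A(f)=2\iint_{-1\le\alpha<\beta\le1}A\big(\{u:f_u\le\alpha\},\{v:f_v\ge\beta\}\big)\,d\alpha\,d\beta.$$
Indeed, a pair with $f_u<f_v$ is counted on a triangle of area $(f_v-f_u)^2/2$. The two sets in the integrand are disjoint and the domain has area 2, so (S5) gives
$$\mathcal E_R(f)\le2\mathcal E_F(f)+4\eta.\tag{9}$$

To handle vectors we use random Fourier features [19]. Let $f_u=\cos(\langle\xi,x_u\rangle+\theta)$, where $\xi$ is a standard Gaussian vector and $\theta$ is independent and uniform in $[0,2\pi]$. With $y=\|x_u-x_v\|^2\in[0,4]$,
$$\mathbb E[(f_u-f_v)^2]=1-e^{-y/2}\in[y/5,\,y/2].$$
Both $R$ and $F$ are nonnegative, so taking expectations in (9) yields $\mathcal E_R(x)/5\le\mathcal E_F(x)+4\eta\le204\eta$. □

For a nonempty set $N$, let $\mathrm{Var}(N)=\min_y\sum_{u\in N}\|x_u-y\|^2$. Recall that
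$$\sum_{u,v\in N}\|x_u-x_v\|^2=2|N|\,\mathrm{Var}(N).\tag{10}$$
The next claim plays the role of an expander decomposition [20]. Because $R$ is a laminar sum of cliques, it loses no logarithmic factor.

**Claim B.3.** *For every $\mu>0$ there is a partition $\Pi$ of $U$ that refines the blocks and satisfies*
$$\partial_R(\Pi)\le\mu s/2\qquad\text{and}\qquad\sum_{N\in\Pi}\mathrm{Var}(N)\le\mathcal E_R(x)/\mu.$$

*Proof.* For $N\in\mathcal L$, let $\lambda(N)=\sum_{N'\in\mathcal L,\,N'\supseteq N}\delta_{N'}|N'|$. Call $N$ *heavy* if $\lambda(N)\ge\mu$. Let $\mathcal H$ be the family of inclusion-maximal heavy sets, which are pairwise disjoint. Let $\Pi$ consist of $\mathcal H$ and a singleton for each remaining vertex.

If $\Pi$ separates $u$ from $v$, then no set containing both is heavy. For fixed $u$, the non-heavy sets containing $u$ form a chain. The sum of $\delta_N|N|$ over this chain, if it is nonempty, is at most the value of $\lambda$ at its smallest member, which is below $\mu$. So each vertex is incident to separated pairs of total $R$-weight at most $\mu$. This proves the first bound.

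For the second, $\mathrm{Var}(N')$ is at least the sum of $\mathrm{Var}$ over any family of disjoint subsets of $N'$. By (10),
$$\mathcal E_R(x)=\sum_{N'\in\mathcal L}\delta_{N'}|N'|\,\mathrm{Var}(N')\ge\sum_{N\in\mathcal H}\lambda(N)\,\mathrm{Var}(N)\ge\mu\sum_{N\in\Pi}\mathrm{Var}(N).\qquad\square$$

*Proof of Lemma 2.7.* If $\eta>s^2$, the trivial split has error at most $\|M\|_1\le s^2<\eta$. Otherwise round $\eta$ up to a multiple of $s$. This at most doubles $\eta$ and preserves (S1)–(S5). It suffices to show that the iteration studied above produces a candidate of error at most $3\cdot10^7\eta$.

*A cheap labeling exists.* Take $\Pi$ from Claim B.3 with $\mu=10^6\eta/s$. By (1) and (S5), $\partial_F(\Pi)\le2\partial_R(\Pi)+2\eta$. By (3) and (8), it follows that
$$\partial_{\hat B}(\Pi)\le(10^6+52)\eta.$$
By (10), each $N\in\Pi$ contains a vertex $z_N$ with $\sum_{u\in N}\|x_u-x_{z_N}\|^2\le2\mathrm{Var}(N)$. Give each $u\in N$ the label $(a_u,z_N)$. This label is constant on $N$, because $N$ lies in a block. By Claims B.1–B.3, the labeling has cost at most
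$$12\eta+\frac{10^9\eta}{s}\cdot\frac{2\cdot1020\,\eta}{\mu}+(10^6+52)\eta<4\cdot10^6\eta.$$
The labeling found in Step 3(d) therefore has cost at most $10^7\eta$. Writing $\hat\Pi$ for its partition into label classes, we get
$$s\|\hat a-h\|_1+\partial_{\hat B}(\hat\Pi)\le10^7\eta\qquad\text{and}\qquad\sum_u\|x_u-x_{z_u}\|^2\le s/100.\tag{11}$$

*The classes are small.* Suppose that a class $S$ has more than $0.95s$ vertices. They share the same $z_u$, so $\mathrm{Var}(S)\le s/100$ by (11). By (10), the ordered pairs inside $S$ contribute at most $0.02s^2$ to $\sum_{u,v}\|x_u-x_v\|^2$. There are fewer than $0.1s^2$ other ordered pairs, and each contributes at most 4. The total is below $2s^2/3$, contradicting the constraint in Step 3(c). So Step 3(e) adds the split to the list.

*The error is small.* By (8) and (11),
$$\begin{aligned}\|M-C^h-B\|_*&\le\|M-C^{\hat a}-\hat B\|_*+\|C^{\hat a}-C^h\|_1+\|\hat B-B\|_1\\&\le25\eta+2s\|\hat a-h\|_1+2\partial_{\hat B}(\hat\Pi)\le3\cdot10^7\eta.\qquad\square\end{aligned}$$

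### B.2 Concentration and the Ground-Truth Tree

*Proof of Lemma 2.8.* Let $W$ be the weight function of $T^*$. For an internal node $N$, put $\delta_N=W(N)-W(\mathrm{parent}(N))\ge0$, with $\delta_N=W(N)$ at the root. Then $\bar G=\sum_N\delta_NJ_{V(N)}$.

*The decomposition.* Fix $U\subseteq V$ of size $s\ge2$. The nodes $N$ with $|V(N)\cap U|>2s/3$ are internal and form a path $\mathcal P$ starting at the root. Let $N_U$ be its last node, and put $K=V(N_U)\cap U$ and $\tau^\circ=W(N_U)$. The blocks are the nonempty sets $V(N)\cap U$ such that $N\notin\mathcal P$ and the parent of $N$ is in $\mathcal P$. This gives (S1).

For $u\in U$, let $a^\circ_u$ be the weight of the last node of $\mathcal P$ that is an ancestor of $u$. The vector $a^\circ$ is constant on blocks and equals its maximum $\tau^\circ$ on $K$. The nodes of $\mathcal P$ contribute exactly $C^{a^\circ}$ to $\bar G[U]$, so
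$$\bar G[U]=C^{a^\circ}+R,\qquad R=\sum_{N\notin\mathcal P}\delta_NJ_{V(N)\cap U}.$$
After merging equal sets and dropping empty ones, $R$ has the form required in (S5). For distinct $u,v\in U$, define
$$A_{uv}=G_{uv}\,C^{a^\circ}_{uv}/\bar G_{uv},\qquad F_{uv}=G_{uv}\,R_{uv}/\bar G_{uv}.$$
If $\bar G_{uv}=0$, then $G_{uv}=0$ almost surely, and we set both to 0. Now $G[U]=A+F$, and $F$ satisfies (S4). Each of $A$ and $F$ has independent entries in $[0,1]$ above the diagonal, with means $C^{a^\circ}$ and $R$ respectively.

*The good event.* Let $L=5s\ell(s)$. If $Z$ is a sum of independent variables in $[0,2]$, its variance is at most $2\,\mathbb E[Z]$. By Bernstein's inequality, with probability at least $1-2e^{-L}$,
$$|Z-\mathbb E[Z]|\le2\sqrt{L\,\mathbb E[Z]}+2L.\tag{12}$$
We require (12) for $Z=A(S,S')$, $Z=F(S,S')$ and $Z=G(S,S')$, for all $U$ and all $S,S'\subseteq U$. For a given $s$, there are at most $\binom ns4^s\le e^{s\ell(s)}$ choices of $(U,S,S')$. Since $s\ell(s)\ge\ell(1)=\ln(4en)$, the total failure probability is at most
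$$\sum_{s=2}^n6e^{-4s\ell(s)}\le6n(4en)^{-4}\le n^{-3}.$$
This event depends only on $G$, and we assume it from now on.

*Part (i).* Let $a$ be $a^\circ$ rounded down to $\mathbb G_s$, so that (S2) holds. We have $H[U]=C^a+F+E$, where
$$E=(A-C^{a^\circ})+(C^{a^\circ}-C^a)+(H-G)[U].$$
Since $C^{a^\circ}(S,S')\le\tau^\circ s^2$, the bounds (2) and (12) give
$$\|E\|_*\le8\big(2s\sqrt{\tau^\circ L}+2L\big)+s+2m_U=:\eta_U.$$
This is (S3). By (12), we also have $|F(S,S')-R(S,S')|\le R(S,S')/2+4L$. As $\eta_U\ge8L$, (S5) follows.

It remains to bound $\eta_U$. Every pair in $K$ has expected weight at least $\tau^\circ$, and $|K|>2s/3$ with $|K|\ge2$. By (6) and the cost of a clique,
$$\mathrm{OPT}(\bar G[U])\ge\tau^\circ\,\frac{|K|^3-|K|}{3}\ge\frac{\tau^\circ|K|^3}{4}\ge\frac{2\tau^\circ s^3}{27}.$$
Hence $s\sqrt{\tau^\circ L}=\sqrt{5\ell(s)\,\tau^\circ s^3}=O\big(\sqrt{\ell(s)\,\mathrm{OPT}(\bar G[U])}\big)$, as required.

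*Part (ii).* Take $U=V$, so that $L=O(n)$. For any partition $\Pi$ of $V$, the identity (1), the bound (12) and Jensen's inequality give
$$|\partial_G(\Pi)-\partial_{\bar G}(\Pi)|\le3\sqrt{L\,\partial_{\bar G}(\Pi)}+4L.$$
Sum this over the $n$ partitions $\Pi_t$ that (4) associates with $T'$. By the Cauchy–Schwarz inequality,
$$|\mathrm{cost}_{T'}(G)-\mathrm{cost}_{T'}(\bar G)|\le3\sqrt{nL\,\mathrm{cost}_{T'}(\bar G)}+4nL.$$
Finally, replacing $G$ by $H$ changes the cost of any tree by at most $nm$. □
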